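# How High Can Adam Climb? Escape Probabilities under Generalized Smoothness and Growing Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of Adam under generalized smoothness first show that the loss stays below some height. Jin et al. [1] do this from second moments alone, using a stepsize that shrinks with the failure probability and with the inverse initial gap. This paper asks what happens at a given stepsize: how likely is Adam to climb from loss $\Delta$ to loss $U$ when the noise variance grows along the way? For $\beta_2=1-1/T$ and $L_0$–$L_p$ smoothness with $p\le1$, we determine the worst-case log-probability, up to logarithmic factors, jointly in the stepsize, the horizon, $\Delta$ and $U$. One fixed convex problem attains the law. For $p<1$, every fixed stepsize gives a stretched-exponential tail, whose exact exponent has three phases. The largest safe stepsize scales as $\log^{-1/2}(1/\delta)$, with an explicit power of $\Delta$. Finally, if the variance grows faster than the squared loss, Adam can be stable at short and long horizons yet climb with probability tending to one at intermediate horizons. The upper bounds hold for all $p<2$.

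## 1 Introduction

Adam divides a momentum vector by the root of a running average of squared gradients. This limits the effect of any single sample, and it allows convergence guarantees even when curvature and noise are unbounded. A recent result of this kind, due to Jin et al. [1], lets the curvature grow with the gradient and lets the variance grow as any power of the gradient or the loss.

The difficulty in this setting is feedback. A higher loss permits more noise, and more noise can raise the loss. The analysis in [1] prevents this by taking the stepsize small enough for a prescribed failure probability $\delta$. For a stepsize independent of $\delta$, it gives the tail $\exp(-cU^{1/4})$, and only under global smoothness and bounded variance.

This paper asks how strong the feedback is. We find that Adam has two ways to double its loss. It can receive many unusually large gradients. Or it can receive skewed gradients, which usually point the wrong way and are made unbiased by a rare correction. Each way has a cost, meaning a negative log-probability. The cost of a long climb is the largest, over intermediate heights, of the cheaper of these two costs.

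**Contributions.** For $\beta_2=1-1/T$, any fixed $\beta_1$ and any fixed dimension, we prove the following.

- *The escape law.* We give matching bounds on the cost of climbing for $p\le1$. The objective and oracle in the lower bound do not depend on the horizon, stepsize or heights.
- *The exact tail exponent.* For smooth objectives with variance of order $1+(f-f^*)^\rho$, the tail of the maximal loss, uniformly in the horizon, is $\exp(-U^{\kappa+o(1)})$, where
$$
\kappa=\begin{cases}1,&\rho\le1,\\ 2-\rho,&1\le\rho\le1+1/\sqrt2,\\ 1/(2\rho),&\rho\ge1+1/\sqrt2.\end{cases}
$$
We obtain the corresponding formula for every $p<1$.
- *Larger admissible stepsizes.* For all $p<2$, localization and convergence hold with inverse prefactor $O(\sqrt{\log(1/\delta)\log\log(1/\delta)})$, compared with $O(\log(1/\delta))$ in [1]. For $p\le1$ we show that the powers of $\log(1/\delta)$ and of the initial gap in our localization condition are optimal.
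- *An unstable range of horizons.* We locate the horizons at which climbing becomes typical, and show that symmetric noise removes this instability.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results, and Section 5 outlines the arguments. Formal statements and complete proofs are in the appendices.

## 2 Related Work

Li, Rakhlin and Jadbabaie [2] localize Adam under bounded or sub-Gaussian noise. Jin, Liang and Zou [3] use self-normalization to treat bounded variance, and Jin et al. [1] extend that approach to the present class. In [1], the localization height is at least the eighth power of the initial gap, and the prefactor is at most its $-48$th power; these powers are not optimized. That paper tracks the dimension, which we hold fixed. Its lower bounds concern averaged squared gradients. Jin, Zhou, Bai and Wang [4] find sharp expected rates under global smoothness and a constant heavy-tailed moment budget.

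Several of our ingredients are borrowed. Uphill motion caused by a rare correction goes back to Reddi et al. [5]. It appears in [4] and in the staircase of [1], whose residence-time estimate is the model for our skew phase. Freezing Adam with one spike is used in [1, 6]. Our upper bound combines the stopping and de-preconditioning steps of [1, 3], a predictable proxy denominator as in [7], and quadratically penalized exponential supermartingales as in [8]. Lemma B.1 follows [9]. The main new estimate is Lemma B.4, which bounds the cost of a step at every signal-to-noise ratio.

## 3 Preliminaries

### 3.1 Adaptive Moment Estimation (Adam)

Fix $d\ge1$, $\beta_1\in[0,1)$ and $\epsilon,v_{\rm init}>0$. Starting from $\theta_1\in\mathbb R^d$, $m_0=0$ and $v_0=v_{\rm init}\mathbf 1$, Adam performs the coordinatewise updates
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \theta_{t+1}=\theta_t-\frac{\alpha m_t}{\sqrt{v_t}+\epsilon}
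$$
for $1\le t<T$.

**Theoretical calibration.** As in [1], $T\ge10$, $\beta_2=1-1/T$ and $\alpha=\bar\alpha/\sqrt T$. The prefactor $\bar\alpha$ is any number in $(0,1]$.

**Notation.** We write $h_t=\nabla f(\theta_t)$, and $\mathbb E_{t-1}$ for expectation given the past. Positive constants $c,C$ may depend on the fixed parameters above and on those in the assumptions. They do not depend on $T,\bar\alpha,\Delta,U,\delta$.

### 3.2 Analytic Assumptions

**Assumption 3.1 (Lower boundedness).** $f^*=\inf f>-\infty$. We call $\Psi=f-f^*+1$ the height.

**Assumption 3.2 ($L_0$–$L_p$ smoothness).** The function $f$ is $C^1$. For some $L_0,L_p>0$ and $p\in[0,2)$,
$$
\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_p\|\nabla f(x)\|^p)\|x-y\|\quad\text{whenever }\|x-y\|\le1/L_p .
$$

**Assumption 3.3 (Generalized ABC variance).** We have $\mathbb E_{t-1}g_t=h_t$. For some $A,B,\rho_1,\rho_2\ge0$ and $\sigma>0$,
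$$
\mathbb E_{t-1}\|g_t-h_t\|^2\le A(f(\theta_t)-f^*)^{\rho_1}+B\|h_t\|^{\rho_2}+\sigma^2 .
$$

Set $\rho_1=0$ if $A=0$, and $\rho_2=0$ if $B=0$. The results depend on two exponents:
$$
a=\frac{2(1-p)}{2-p},\qquad \rho=\max\Big\{\rho_1,\frac{\rho_2}{2-p}\Big\}.
$$

The second-moment condition of [1] implies Assumption 3.3. Conversely, Assumption 3.3 implies that condition with larger constants and with $\rho_2$ replaced by $\max\{\rho_2,2\}$. This replacement leaves the function $J$ below unchanged.

## 4 Results

For $1\le\Delta\le U/2$, let
$$
\Pi_T(\Delta,U)=\sup\ \mathbb P\Big(\max_{t\le T}\Psi(\theta_t)>U\Big).
$$
The supremum is over all instances satisfying Assumptions 3.1–3.3 with $\Psi(\theta_1)\le\Delta$. Define the *spike cost* and *skew cost* at height $u$ by
$$
J_{\rm sp}(u)=\frac{u^a}{\bar\alpha^2},\qquad J_{\rm sk}(u)=\frac{u^{1-\rho}(u+\bar\alpha\sqrt T)}{\bar\alpha^2},
$$
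and put
$$
J=\min\{J_{\rm sp},J_{\rm sk}\},\qquad I=\max_{\Delta\le u\le U}J(u).
$$
In the three informal statements, tildes hide logarithms of $T,\Delta,U$ and $1/\bar\alpha$. Appendix A gives the exact inequalities.

**Theorem 4.1 (Localization and convergence, informal).** Let $p<2$ and $\Psi(\theta_1)\le\Delta$. If $J(\Delta)\ge\widetilde\Omega(1+\log(1/\delta))$, then with probability at least $1-\delta$,
$$
\max_{t\le T}\Psi(\theta_t)\le2\Delta,\qquad 
\frac1T\sum_{t<T}\|h_t\|^2\le C\Big(\frac{\Delta^{1+\rho/2}}{\bar\alpha\sqrt{\delta T}}+\frac{\Delta^2}{\bar\alpha^2T}\Big).\tag{1}
$$

**Theorem 4.2 (Escape law, informal).** Let $p\le1$ and $T\ge\widetilde\Omega(J_{\rm sp}(U))$. Then
$$
1+\log\frac1{\Pi_T(\Delta,U)}=\widetilde\Theta(1+I).
$$
One convex objective and one oracle attain this law. The same law holds for the final height $\Psi(\theta_T)$.

**Proposition 4.3 (Short horizons and symmetric noise, informal).** Let $p\le1$ and $T\ge\widetilde\Omega(J_{\rm sp}(U)^{1/2})$. The law for the maximal height holds with $J_{\rm sp}(U)$ in place of $I$ in two cases: when $T$ is below $J_{\rm sp}(U)$ by a logarithmic factor, and when the noise is conditionally symmetric.

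If $\rho>2-a$ and $\bar\alpha^2T$ is large, then $J$ is not monotone for $p<1$. It has a peak near
$$
u_c=(\bar\alpha^2T)^{1/(2(a+\rho-1))}.
$$
Some heights polynomially larger than $u_c$ therefore cost no more to reach than $u_c$ itself, up to logarithms.

### 4.1 Stability thresholds

**Corollary 4.4 (Tail exponent).** Fix $p<1$, $\bar\alpha$ and $\Delta$. As $U\to\infty$,
$$
\sup_T\Pi_T(\Delta,U)=\exp(-U^{\kappa+o(1)}),\qquad
\kappa=\begin{cases}a,&\rho\le2-a,\\[1mm] \max\Big\{2-\rho,\ \dfrac{a^2}{2(a+\rho-1)}\Big\},&\rho>2-a.\end{cases}
$$

**Corollary 4.5 (Largest safe prefactor).** Let $p\le1$ and $\delta\le1/2$. The supremum of the prefactors $\bar\alpha\le1$ with $\sup_T\Pi_T(\Delta,2\Delta)\le\delta$ equals
$$
\min\Big\{1,\ \frac{\min\{\Delta^{a/2},\Delta^{1-\rho/2}\}}{\sqrt{\log(1/\delta)}}\Big\},
$$
up to constants and powers of $\log(e+\Delta\log(1/\delta))$.

**Corollary 4.6 (Unstable horizons).** Fix $p<1$, $\bar\alpha$ and $\nu>0$. Let $T=\lceil\Delta^\nu\rceil$ and $\Delta\to\infty$. Then
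$$
\Pi_T(\Delta,2\Delta)\to\begin{cases}1,&\text{if }\rho>2\text{ and }a<\nu<2(\rho-1),\\0,&\text{if }\rho<2,\text{ or }\nu<a,\text{ or }\nu>2(\rho-1).\end{cases}
$$
In the first case, with probability tending to one, the loss on the fixed hard instance increases at every step until it exceeds $T^{1/a}/\operatorname{polylog}T$.

For example, take the cubic noise growth $A=0$, $\rho_2=3$ used in [1]. Unstable horizons exist for $1/2<p<1$, and there are none for $p<1/2$.

## 5 Proof Sketch

### 5.1 Upper Bounds

**Distance to the next height.** Below height $2u$, the slope is at most of order $G=u^{1/(2-p)}$. Doubling the height therefore requires normalized gradients that sum to order $X=u/(\bar\alpha G)$. Note that $X^2=J_{\rm sp}(u)$.

**Moderate denominators.** Until the denominator has grown by a polynomial factor, the squared normalized gradients have only a logarithmic sum. We can thus afford a large quadratic penalty in an exponential supermartingale. Lemma B.4 shows how large a tilt this penalty supports despite the normalization bias. Its two restrictions on the tilt produce $J_{\rm sp}$ and $J_{\rm sk}$.

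**Large denominators.** After that, each substantial step needs an extremely unlikely sample, and a decreasing penalty suffices. The two estimates together exclude an exit and bound the weighted gradient energy.

### 5.2 Hard Instance

**Spike phase.** About $X^2$ forced gradients of normalized size $1/X$ move the iterate the required distance. They enlarge the denominator by only a constant factor, so the iterate can still move afterwards.

**Skew phase.** The oracle returns $-G$ except with probability $O(G^2/u^\rho)$. While it does so, Adam ascends. A doubling accumulates squared gradients of order at most $(u/\bar\alpha)(u/\bar\alpha+\sqrt T)$. Dividing by the variance $u^\rho$ gives $J_{\rm sk}(u)$.

## 6 Conclusion

Under growing variance, the stability of calibrated Adam is governed by the most expensive height on the way up. This gives the tail exponent, the safe stepsize and the unstable horizons. Our bounds leave logarithmic gaps, including a polylogarithmic range of horizons around $T=J_{\rm sp}(U)$. For $1<p<2$ we prove only the upper bounds.

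## Appendix A. Formal Results

Write $\Lambda_u=\log(eu/\bar\alpha)$. Assumptions 3.1–3.3 are in force.

**Theorem A.1.** Let $p<2$, $\Psi(\theta_1)\le\Delta$ and $0<\delta<1$. If
$$
J(\Delta)\ge C\Lambda_\Delta\big(\Lambda_\Delta+\log(1/\delta)\big),
$$
then (1) holds with probability at least $1-\delta$.

**Theorem A.2.** Let $1\le\Delta\le U/2$.

1. For $p<2$ and every $T$, we have $\Pi_T(\Delta,U)\le\exp(\Lambda_U-cI/\Lambda_U)$.
2. For $p\le1$ there are a convex objective and an oracle, independent of $T,\bar\alpha,\Delta,U$, with the following property. If $T\ge C\Lambda_U^2J_{\rm sp}(U)$, then from a suitable point of height $\Delta$ the run exceeds height $U$ with probability at least
$$
\exp\big(-CI\Lambda_U^2\log(TU)\big).\tag{2}
$$
With probability at least $(TU)^{-C}$ times (2), it also remains above $U$ through time $T$.

**Proposition A.3.** Let $p\le1$ and $1\le\Delta\le U/2$.

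1. Theorem A.2(1) holds with $J_{\rm sp}(U)$ in place of $I$ if $T\le cJ_{\rm sp}(U)/\Lambda_U$. It does so for every $T$ if each noise coordinate is required to be conditionally symmetric.
2. If $T\ge C\Lambda_UJ_{\rm sp}(U)^{1/2}$, a fixed symmetric oracle attains (2) with $J_{\rm sp}(U)$ in place of $I$.

## Appendix B. Gradient growth and martingale tools

**Lemma B.1 (Gradient growth).** We have $\|\nabla f\|\le C\Psi^{1/(2-p)}$. Consequently, $\mathbb E_{t-1}\|g_t-h_t\|^2\le C\Psi(\theta_t)^\rho$.

*Proof.* Let $z=\|\nabla f(x)\|>0$ and $M=L_0+L_p(2z)^p$. Follow the ray from $x$ in direction $-\nabla f(x)$. Until its norm first reaches $2z$, the gradient is $M$-Lipschitz along the ray. So it cannot reach $2z$ before distance $z/M$. Over that distance $f$ decreases by at least $z^2/(2M)$. Hence $z^2\le2(L_0+L_p(2z)^p)\Psi(x)$, which gives the claim. ∎

Define, coordinatewise, $S_t=Tv_t=\beta_2S_{t-1}+g_t^2$ and
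$$
b_t=\sqrt{S_t}+\epsilon\sqrt T,\quad \tilde b_t=\sqrt{\beta_2S_{t-1}}+\epsilon\sqrt T,\quad n_t=\frac{g_t}{b_t},\quad \hat m_t=\frac{m_t}{b_t},\quad q_t=\sum_{j\le t}n_j^2 .
$$
Then $\theta_{t+1}=\theta_t-\bar\alpha\hat m_t$, and $\tilde b_t$ is predictable. Also $|n_t|\le1$ and $0\le b_t-\tilde b_t\le|g_t|$.

**Lemma B.2 (Normalized variables).** In each coordinate, for $j\le t<T$:

1. $b_j\le2b_t$, $\ b_t\le C\sqrt{S_t}$, and $\tilde b_t^2\ge cTe^{q_{t-1}}$.
2. $|\hat m_t|\le2$ and $\sum_{j\le t}\hat m_j^2\le4q_t$.
3. $\hat m_t=n_t-\frac{\beta_1}{1-\beta_1}(\hat m_t-\hat m_{t-1})+\eta_t$, where $|\eta_t|\le C(n_t^2+1/T)$.

*Proof.* Since $\beta_2^T\ge1/4$, we have $S_t\ge S_j/4$, and in particular $S_t\ge Tv_{\rm init}/4$. Moreover $\beta_2S_{t-1}=S_t(1-g_t^2/S_t)\le S_te^{-n_t^2}$, so $S_t\ge\beta_2^tS_0e^{q_t}$. These facts prove part 1.

Part 2 follows from $|\hat m_t|\le2(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}|n_j|$ and Jensen's inequality.

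For part 3, rearrange $\hat m_t=(1-\beta_1)n_t+\beta_1\hat m_{t-1}b_{t-1}/b_t$ and use
$$
\Big|\frac{b_{t-1}}{b_t}-1\Big|\le\frac{g_t^2+S_{t-1}/T}{S_t}\le C(n_t^2+1/T).\qquad∎
$$

**Lemma B.3 (Descent).** Suppose $\|\nabla V\|\le1$ and $\nabla V$ is $K$-Lipschitz. For every $N<T$,
$$
\frac{V(\theta_{N+1})-V(\theta_1)}{\bar\alpha}\le-\sum_{t\le N}\langle\nabla V(\theta_t),n_t\rangle+C(1+\bar\alpha K)\Big(1+\sum_iq_{N,i}\Big).
$$

*Proof.* Put $D_t=\nabla V(\theta_t)$. Sum the inequality
$$
V(\theta_{t+1})-V(\theta_t)\le-\bar\alpha\langle D_t,\hat m_t\rangle+\tfrac12K\bar\alpha^2\|\hat m_t\|^2
$$
and insert Lemma B.2(3). Summation by parts gives
$$
\sum_{t\le N}\langle D_t,\hat m_t-\hat m_{t-1}\rangle=\langle D_N,\hat m_N\rangle-\sum_{t<N}\langle D_{t+1}-D_t,\hat m_t\rangle\le2\sqrt d+\bar\alpha K\sum_{t<N}\|\hat m_t\|^2 .
$$
Lemma B.2(2) finishes the proof. ∎

**Lemma B.4 (One-step exponential bound).** Fix a time and a coordinate, condition on the past, and omit the indices. Suppose $|h|\le G$ and $\mathbb Eg^2\le s^2$. If $\lambda\ge1$ and
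$$
0<\mu\le\frac1{10}\min\Big\{\lambda,\ \frac{G(\tilde b+\lambda s)}{s^2}\Big\},
$$
then
$$
\mathbb E\exp\Big(-\frac{\mu hn}G-\lambda^2n^2\Big)\le1-\frac{\mu h^2}{2G(\tilde b+\lambda s)}.
$$

*Proof.* The case $h=0$ is immediate, and by reflection we may take $h>0$. Put $\omega=\mu h/(G\lambda)\le1/10$ and $y=\lambda n$. Let $\bar y$ be $y$ clipped to $[-1,1]$, and let $R=\mathbb E\bar y^2$.

First,
$$
e^{-\omega y-y^2}\le1-\omega\bar y-\bar y^2/3.\tag{3}
$$
For $|y|>1$, the left side is at most $e^{-0.9}<1/2$. For $|y|\le1$, the exponent $x$ satisfies $x\le1/400$ and $|x|\le1.1|y|$, so $e^x\le1+x+0.61y^2$.

Next,
$$
|g-(\tilde b/\lambda)\bar y|\le|g||\bar y|.
$$
For $|y|\le1$, the left side equals $|n|(b-\tilde b)\le|y||g|$. For $|y|>1$, the two terms have the same sign and $\tilde b/\lambda\le\tilde b|n|\le|g|$.

Cauchy–Schwarz now gives $h-(\tilde b/\lambda)\mathbb E\bar y\le s\sqrt R$. Adding $-s\mathbb E\bar y\le s\sqrt R$ yields
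$$
\frac{\tilde b+\lambda s}{\lambda}\,\mathbb E\bar y\ge h-2s\sqrt R\ge\frac h2-\frac{2s^2R}h .
$$
Substitute this into the expectation of (3). The coefficient of $R$ is
$$
\frac{2\mu s^2}{G(\tilde b+\lambda s)}-\frac13<0,
$$
and the remaining terms give the claim. ∎

We use one standard consequence of Markov's inequality. Let $\tau\le T$, with each event $\{t<\tau\}$ determined before query $t$. If $Y_t$ is adapted and $\mathbb E_{t-1}e^{Y_t}\le e^{1/T}$ on that event, then
$$
\mathbb P\Big(\sum_{t<\tau}Y_t>\ell\Big)\le e^{1-\ell}.\tag{4}
$$

## Appendix C. Proof of Theorem A.1

### C.1 The stopped descent

Put
$$
u=\Delta,\quad \Lambda=\Lambda_u,\quad X=u^{a/2}/\bar\alpha,\quad \ell=\Lambda+\log(6d/\delta),\quad \lambda=\sqrt{\ell/\Lambda}\ge1 .
$$
By hypothesis we may assume $J(u)\ge M\ell\Lambda$, where $M\ge1$ is a large constant chosen below. The constants $C$ in this appendix do not depend on $M$. In particular,
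$$
1\le\sqrt{\ell\Lambda}\le X/\sqrt M.\tag{5}
$$

Let $\tau$ be the first index with $\Psi(\theta_t)>2u$, or $T$ if there is none. By Lemma B.1, choose $G=C_0u^{1/(2-p)}\ge1$ bounding $\|\nabla f\|$ on $\{\Psi\le3u\}$. Choose $s^2=G^2+Cu^\rho$ bounding $\mathbb E_{t-1}\|g_t\|^2$ for $t<\tau$. Then $X=C_0u/(\bar\alpha G)$, and $X,\lambda,s\le e^{C\Lambda}$.

Fix a $C^2$ function $\chi$ with $0\le\chi'\le1$ that is the identity on $(-\infty,2]$ and constant on $[3,\infty)$. Set $V=(u/G)\chi(\Psi/u)$. Then $\|\nabla V\|\le1$, and $\nabla V(\theta_t)=h_t/G$ for $t<\tau$. By Assumption 3.2, $\nabla V$ has Lipschitz constant
$$
K\le C(G/u+G^{p-1})\le Cu^{-a/2}.
$$
Thus $\bar\alpha K\le C/X\le C$. With $Q=\sum_iq_{\tau-1,i}$, Lemma B.3 gives
$$
\frac{V(\theta_\tau)-V(\theta_1)}{\bar\alpha}\le-\frac1G\sum_{t<\tau}\langle h_t,n_t\rangle+C(1+Q).\tag{6}
$$

### C.2 Three stopped concentration estimates

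Fix a coordinate and omit its index. All sums run over $t<\tau$. Define
$$
Z_t=-\frac{h_tn_t}G+\frac{h_t^2}{2G(\tilde b_t+\lambda s)}.
$$
Each estimate below is one application of (4). All three hold in every coordinate with probability at least $1-3de^{1-\ell}\ge1-\delta/2$.

**Normalized energy.** Lemma B.2 gives $\mathbb E_{t-1}n_t^2\le Cs^2e^{-q_{t-1}}/T$. At steps with $q_{t-1}\ge\sqrt\ell+\log(Cs^2)$, it follows that
$$
\mathbb E_{t-1}e^{\sqrt\ell\,n_t^2}\le1+e^{\sqrt\ell}\,\mathbb E_{t-1}n_t^2\le1+1/T .
$$
By (4), these steps contribute at most $\sqrt\ell$ to $q_{\tau-1}$. The other steps contribute at most $\sqrt\ell+C\Lambda$. Hence
$$
Q\le C\sqrt{\ell\Lambda}\le CX/\sqrt M.\tag{7}
$$

**Moderate denominators.** Let $q_*=C_1\Lambda$, with $C_1\ge1$ fixed in the next estimate. Since $\tilde b_t\ge\epsilon\sqrt T$, Lemma B.4 applies with
$$
\mu=\tfrac1{10}\min\{\lambda,\ G(\epsilon\sqrt T+\lambda s)/s^2\}.
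$$
It gives $\mathbb E_{t-1}e^{\mu Z_t-\lambda^2n_t^2}\le1$. Therefore
$$
\sum_{q_{t-1}<q_*}Z_t\le\frac{\lambda^2(q_*+1)+\ell}{\mu}\le C\sqrt{\ell\Lambda}+\frac{C\ell s^2}{G(\sqrt T+\lambda s)}\le\frac{CX}{\sqrt M}.\tag{8}
$$
To check the last inequality, first suppose $s^2\le2G^2$. Then both terms are $O(\sqrt{\ell\Lambda})$, and (5) applies. Otherwise $s^2\le Cu^\rho$, and the second term divided by $X$ is at most
$$
C\min\Big\{\frac{\bar\alpha\ell u^{\rho-1}}{\sqrt T},\ \bar\alpha\sqrt{\ell\Lambda}\,u^{\rho/2-1}\Big\}.
$$
One of the two summands of $J_{\rm sk}(u)$ is at least $M\ell\Lambda/2$. So this expression is at most $C/\sqrt M$.

**Large denominators.** Suppose $q=q_{t-1}\ge q_*$, and let $w=-\lambda h_tn_t/G$. Since $w^2\le\lambda^2n_t^2$,
$$
\exp\Big(w-\frac{\lambda^2n_t^2}{2q}\Big)\le e^{\min\{w,q/2\}}\le1+w+\tfrac12e^{q/2}w^2 .
$$
We have $|n_t-g_t/\tilde b_t|\le g_t^2/\tilde b_t^2$. The conditional expectation of the right side is therefore at most
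$$
1-\frac{\lambda h_t^2}{G\tilde b_t}+\frac{C\lambda^2s^2e^{-q/2}}T .
$$
Choose $C_1$ so that the last term is at most $1/T$. Then $\mathbb E_{t-1}\exp(\lambda Z_t-\lambda^2n_t^2/(2q))\le e^{1/T}$.

At these steps $q_t\le2q_{t-1}$. On the event (7), this gives
$$
\sum_{q_{t-1}\ge q_*}n_t^2/q_{t-1}\le2\log(1+Q)\le C\Lambda .
$$
By (4),
$$
\sum_{q_{t-1}\ge q_*}Z_t\le C\lambda\Lambda+\ell/\lambda\le CX/\sqrt M.\tag{9}
$$

### C.3 Closing the descent and de-preconditioning

Insert (7)–(9) into (6) and take $M$ large. We obtain
$$
\frac{V(\theta_\tau)-V(\theta_1)}{\bar\alpha}+\frac1{2G}\sum_{t<\tau}\sum_i\frac{h_{t,i}^2}{\tilde b_{t,i}+\lambda s}\le\frac u{2\bar\alpha G}.
$$
If $\Psi(\theta_\tau)>2u$, the first term is at least $u/(\bar\alpha G)$, a contradiction. This proves localization. Since $V(\theta_\tau)-V(\theta_1)\ge-u/G$, the double sum is at most $3u/\bar\alpha$.

By Markov's inequality, $\sum_{t<\tau}\|g_t-h_t\|^2\le CTu^\rho/\delta$ outside a further event of probability $\delta/2$. Put $E=\sum_{t<T}\|h_t\|^2$. Using $\lambda\le X$ and $\lambda^2\le C/\delta$, we get
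$$
\tilde b_{t,i}+\lambda s\le\sqrt E+C\sqrt{Tu^\rho/\delta}+Cu/\bar\alpha .
$$
Thus $E$ is at most $3u/\bar\alpha$ times the right side. Absorbing $\sqrt E$ by Young's inequality proves (1). ∎

## Appendix D. Proof of Theorem A.2

Write $\Lambda=\Lambda_U$ and $X=U^{a/2}/\bar\alpha$.

### D.1 The upper bound

For $u\in[\Delta,U/2]$, apply Theorem A.1 with $u$ in place of $\Delta$ and
$$
\log(1/\delta)=J(u)/(C\Lambda)-\Lambda .
$$
If this quantity is not positive, the resulting bound is trivial. Now maximize over $u$, using $J\le CJ(U/2)$ on $[U/2,U]$.

### D.2 The instance

Only the first coordinate $r$ of $\theta$ is used. The oracle returns zero in the others. Let $f=\psi(r)-1$, where $r_+=\max\{r,0\}$ and
$$
\psi(r)=1+c_0r_+^{2/a}\quad(p<1),\qquad \psi(r)=\cosh(c_0r_+)\quad(p=1).
$$
This function is convex, and $\Psi=\psi$.

To verify Assumption 3.2, let $|r'-r|\le1/L_p$ with $r'\ne0$. For $p<1$ and $k=2/a$,
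$$
\psi''(r')\le Cc_0(1+r_+^{k-2}),\qquad \psi'(r)^p=(c_0k)^pr_+^{k-2}.
$$
For $p=1$, we have $\psi''(r')\le Cc_0^2+Cc_0\psi'(r)$. In both cases, a small fixed $c_0$ gives $\psi''(r')\le L_0+L_p\psi'(r)^p$, as required.

For $1\le u\le2U$, the set $\{r\ge0:u/2<\psi\le u\}$ has length at most $Cu^{a/2}$. The set $\{r\ge0:\psi\le u\}$ has length at most $C\Lambda u^{a/2}$.

Define
$$
\varphi=\psi^{1/(2-p)},\quad z=\varphi+\psi',\quad W=A(\psi-1)^{\rho_1}+B(\psi')^{\rho_2}+\sigma^2,\quad \pi=\frac{z^2}{z^2+W}.
$$
Then $z\asymp\varphi$ and $W\asymp\psi^\rho$. The oracle adds noise to $\psi'$ as follows.

- With probability $\pi/2$, it adds a Student variable $\zeta$ with three degrees of freedom, scaled to have variance $\sigma^2$.
- Otherwise, it adds $-z$ with probability $1-\pi$, and $W/z$ with probability $\pi$.

Both laws are centered and have variance at most $W$, so Assumption 3.3 holds. The second branch gives
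$$
\mathbb P_{t-1}\big(g_t=-\varphi(r_t)\big)\ge(1-\pi)^2\ge\exp\big(-C\varphi(r_t)^2/\psi(r_t)^\rho\big).\tag{10}
$$
The density of $\zeta$ is at least $c(1+|x|)^{-4}$. Hence, when $\psi(r_t)\le CU$ and $y\ge c$,
$$
\mathbb P_{t-1}\big(g_t\in[-y,-y/2]\big)\ge(U(1+y))^{-C}.\tag{11}
$$

Start at the point $r_1\ge0$ with $\psi(r_1)=\Delta$. As long as every output is negative, $m_t\le(1-\beta_1)g_t$. Lemma B.2 then gives
$$
c\bar\alpha|g_t|/\sqrt{S_t}\le r_{t+1}-r_t\le2.\tag{12}
$$

### D.3 The spike phase

Let $u_*$ be the largest $u\in[\Delta,U]$ with $J_{\rm sp}(u)\le J_{\rm sk}(u)$. If there is none, skip this phase. Otherwise $J_{\rm sp}(u_*)\le I$. Put $Y=\Lambda u_*^{a/2}/\bar\alpha\ge1$.

Until $\psi(r_t)>u_*$, require
$$
g_t\in[-y_t,-y_t/2],\qquad y_t=\sqrt{\beta_2S_{t-1}}/Y .
$$
By (12), each step has length at least $c\bar\alpha/Y$. The required distance is at most $C\bar\alpha Y$. So the phase takes at most $CY^2$ steps, which is at most $T/4$ by the hypothesis on $T$.

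Since $S_t\le(1+Y^{-2})S_{t-1}$, we have $S_t\le CT$ throughout the phase. Consequently $c\le y_t\le C\sqrt T$. By (11), the phase succeeds with probability at least
$$
\exp(-CY^2\log(TU))\ge\exp(-CI\Lambda^2\log(TU)).
$$

### D.4 The skew phase

Condition on a successful spike phase, if there was one. Require $g_t=-\varphi_t:=-\varphi(r_t)$ until $\psi(r_t)>U$ or the horizon ends. The required path is deterministic, and $J_{\rm sk}(\psi(r_t))\le I$ at each of its query points.

For $u=2^j\le2U$, let $\Sigma(u)$ be the sum of $\varphi_t^2$ over the steps of this phase with $\psi(r_t)\le u$. These steps form an initial segment of the phase, on which $S_t\le CT+\Sigma(u)$. Multiply (12) by $\varphi_t$ and sum over the blocks $2^{i-1}<\psi\le2^i$:
$$
\frac{c\bar\alpha\,\Sigma(u)}{\sqrt{T+\Sigma(u)}}\le\sum\varphi_t(r_{t+1}-r_t)\le\sum_{i=0}^j2^{i/(2-p)}\big(C2^{ia/2}+2\big)\le Cu .
$$
The last step uses $1/(2-p)+a/2=1$ and $a\ge0$. It follows that
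$$
\Sigma(u)\le C\frac u{\bar\alpha}\Big(\frac u{\bar\alpha}+\sqrt T\Big)=Cu^\rho J_{\rm sk}(u).\tag{13}
$$

The block $u/2<\psi\le u$ thus takes at most $C\Sigma(u)u^{-2/(2-p)}\le C(X^2+X\sqrt T)$ steps. There are at most $C\Lambda$ blocks. Their total is at most $T/4$ when the constant in $T\ge C\Lambda^2X^2$ is large. Hence the path crosses $U$ by time $T/2+1$.

By (10) and (13), each visited block has probability at least $\exp(-CJ_{\rm sk}(u))\ge e^{-CI}$. The phase therefore has probability at least $e^{-CI\Lambda}$. This proves (2).

### D.5 Remaining above the target

Let $t$ be the crossing index, so that $\psi(r_t)\le CU$ and $S_{t-1}\le CTU^2$. Put $H=(TU)^M$ for a large constant $M$, and require $g_t\in[-H,-H/2]$. By (11), this has probability at least $(TU)^{-C}$. Afterwards $b_j\ge H/4$ for all $j\ge t$.

Decompose
$$
m_j=\beta_1^{j-t}m_t+(1-\beta_1)\sum_{t<k\le j}\beta_1^{j-k}g_k .
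$$
By (12) and Lemma B.2, the first part produces a cumulative rightward displacement between $c_1\bar\alpha$ and $C$, for a constant $c_1>0$. The second produces a displacement of size at most $4\bar\alpha\sum_{t<k\le j}|g_k|/H$.

So the iterate stays in $[r_t,r_t+C]$ until this sum exceeds $c_1H/4$. On that interval $\mathbb E_{k-1}|g_k|\le U^C$. Markov's inequality for the stopped sum bounds the probability of exceeding the threshold by $4TU^C/(c_1H)$. The constants here do not depend on $M$, so this is at most $1/2$ for large $M$. ∎

## Appendix E. Proof of Proposition A.3

For part 1, repeat the localization argument of Appendix C with $u=U/2$, assuming only $X^2\ge M\ell\Lambda$. The condition on $J_{\rm sk}$ was used only in (8). It therefore suffices to bound $\sum_{q_{t-1}<q_*}(-h_tn_t/G)$ by a small multiple of $X$.

For short horizons, Cauchy–Schwarz bounds this sum by $\sqrt{T(q_*+1)}$. This is enough when $T\le cX^2/\Lambda$.

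For symmetric noise $\xi$, take $h\ge0$ and condition also on $|\xi|$. Let $y_\pm$ be the values of $\lambda n$ at $g=h\pm|\xi|$. The map $g\mapsto n$ is odd and increasing, so $y_+\ge|y_-|$. With $\omega=h/G\le1$,
$$
\tfrac12\sum_\pm e^{-\omega y_\pm-y_\pm^2}\le\cosh(\omega y_-)e^{-y_-^2}\le1 .
$$
By (4), the sum is at most $\lambda(q_*+1)+\ell/\lambda\le C\sqrt{\ell\Lambda}$. In both cases we conclude as in D.1.

For part 2, use the objective of D.2 with the oracle $\psi'+\zeta$, for which (11) still holds. Run the spike phase with $Y=1$ until $\psi>U$. This takes $N\le C\Lambda_UJ_{\rm sp}(U)^{1/2}$ steps, and $S_t\le2^tS_0$. By (11), its probability is at least $\exp(-CN^2-CN\log(TU))$. ∎

## Appendix F. Proofs of Corollaries 4.4–4.6

**Corollary 4.4.** Here constants may depend on $\bar\alpha$ and $\Delta$. If $\rho\le2-a$, then $J=J_{\rm sp}$ and $I\asymp U^a$ for every $T$. Otherwise $\rho>1$, and
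$$
J(u)\asymp\max\big\{u^{2-\rho},\ \min\{u^a,\sqrt T\,u^{1-\rho}\}\big\}.
$$
For large $T$ and $U$, this gives
$$
I\asymp\max\Big\{U^{2-\rho},\ \min\big\{U^a,\ T^{a/(2(a+\rho-1))}\big\}\Big\}.
$$
In both cases $I$ is nondecreasing in $T$, and $I=U^{\kappa+o(1)}$ when $T=U^{a+o(1)}$.

Theorem A.2(1) now gives the upper bound for all $T>cU^a/\log U$. Proposition A.3 covers the shorter horizons, because $a\ge\kappa$. Theorem A.2(2) with $T\asymp U^a\log^2U$ gives the lower bound. ∎

**Corollary 4.5.** Put $m=\min\{\Delta^a,\Delta^{2-\rho}\}$, $\ell=\log(1/\delta)$ and $L=\log(e+\Delta\ell)$. For every $T$ we have $J(\Delta)\ge m/\bar\alpha^2$. Take $\bar\alpha=\min\{1,\sqrt{m/\ell}\}/(ML)$. Then $\Lambda_\Delta\le CL+\log M$, so Theorem A.1 applies when $M$ is large.

Conversely, suppose a prefactor $\bar\alpha\ge\sqrt{m/\ell}$ is safe. For $U=2\Delta$ we have $\Lambda_U\le CL$. Take $T=\lceil C\Lambda_U^2J_{\rm sp}(U)\rceil$. Then $\bar\alpha\sqrt T\le CL\Delta$, so $I\le CLm/\bar\alpha^2$. Also $\log(TU)\le CL$. By (2), safety forces $\ell\le CL^4m/\bar\alpha^2$. ∎

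**Corollary 4.6.** Here
$$
J(\Delta)\asymp\min\{\Delta^a,\ \Delta^{2-\rho}+\Delta^{1-\rho+\nu/2}\}.
$$
This grows polynomially if $\rho<2$ or $\nu>2(\rho-1)$, and then Theorem A.2(1) gives the limit zero. If $\nu<a$, Proposition A.3 gives the same limit.

Finally, let $\rho>2$ and $a<\nu<2(\rho-1)$. Take $U=(T/\log^3T)^{1/a}$. For large $\Delta$, we have $U\ge2\Delta$, and the horizon condition of Theorem A.2(2) holds. Since $J_{\rm sk}$ is decreasing, $I\le J_{\rm sk}(\Delta)$, which tends to zero polynomially. Hence (2) tends to one. By (12), the loss increases at every step of the constructed path. ∎
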